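\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}

\declaretheorem[name=Theorem]{thm}
\declaretheorem[name=Corollary]{cor}
\declaretheorem[name=Assumption]{ass}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Opt}{\mathrm{Optimism}}
\newcommand{\Dist}{\mathrm{Dist}}
\newcommand{\KL}{\mathrm{KL}}

\title{The Epistemic-Risk-Seeking Regret Bound\\ via a Telescoping Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Efficient exploration requires an agent to put a value on what it does not know. Epistemic-risk-seeking policy optimization sets this value through a zero-sum game between a policy and a temperature. The main theorem of \citet{odonoghue2023} bounds the Bayesian regret at a solution of the game, over an arbitrary policy class, by the sum of two separately minimized terms: a KL-divergence and a measure of optimism. In this paper we prove the theorem directly from the definitions, with no lemmas. When the divergence is added to the payoff of the game, the entropy of the policy cancels and the remainder telescopes. One use of the saddle-point inequality then gives the bound. The same lines apply to inexact solutions, at the price of adding the duality gap.
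\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent has to earn reward in an environment while it is still finding out how that environment works \citep{sutton2018}. Its success is commonly measured by regret, and two standard ways to keep regret small are optimism \citep{jaksch2010} and posterior sampling \citep{osband2013}. K-learning \citep{odonoghue2021} is a Bayesian form of optimism in which a single temperature weighs an uncertainty bonus against an entropy bonus. \citet{odonoghue2023} recast it as a game between the policy and the temperature, which makes sense for restricted policy classes, and proved a regret bound at any solution. That bound is the subject of this paper. Later, \citet{tarbouriech2023} studied a related game over occupancy measures, with one temperature for each state-action pair.

The only proof of the bound that we know of is the original one, which has two stages. The first is an identity between entropy-regularized suboptimality and expected KL-divergence. It is quoted from \citet{odonoghue2022}, where it is derived for discounted problems from three ingredients: a regularized version of the performance difference lemma of \citet{kakade2002}, a normal-cone optimality condition, and a lemma on the relative interior of the simplex. The performance difference route also appears in recent work \citep{chen2026}. A more direct derivation is the soft sub-optimality lemma of \citet{mei2020}, which uses the Boltzmann formula to obtain a recursion for the difference of two value functions. The second stage rewrites each player's problem as the minimization of one regret term, equates the two optimal values by duality, and rearranges.

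In this paper we \emph{add} the divergence to the payoff, instead of comparing two value functions. The terms $\log \pi$ cancel, and what is left is a telescoping sum. That this sum telescopes is well known. It is the path consistency of \citet[Thm.~1 and Cor.~2]{nachum2017}; it underlies the representation of values by conditional choice probabilities in econometrics \citep{arcidiacono2011}; and it is an instance of potential-based reward shaping \citep{ng1999}. After rearrangement our calculation also yields the KL identity above. We claim neither fact as new, and we assume neither. Our contribution is the shorter route from the definitions to the theorem.

\section{Preliminaries}

We keep the setting and notation of \citet{odonoghue2023}. The environment is a finite Markov decision process (MDP) with horizon $L$, layers of states $\Sc_1, \ldots, \Sc_{L+1}$ of which the last is terminal, actions $\Ac$, mean rewards $r_l$, transition kernels $P_l$, and initial distribution $\rho$. A policy $\pi$ plays action $a$ in state $s \in \Sc_l$ with probability $\pi_l(s,a)$. Its expected total reward from $s \in \Sc_1$ is $V_1^\pi(s)$, and $V_1^\star(s) = \max_\pi V_1^\pi(s)$.

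\subsection{Regret}

The agent's beliefs about $(r,P)$ form a distribution $\phi$, with finite means $\bar r = \E_\phi r$ and $\bar P = \E_\phi P$. Playing $\pi$ for one episode incurs the Bayesian regret
\[
\Rc(\pi,\phi) = \E_{s\sim\rho}\E_\phi \big(V_1^\star(s) - V_1^\pi(s)\big).
\]

\section{K-Learning}

Fix an uncertainty signal $\sigma_l(s,a)$ and a temperature $\tau > 0$. K-learning plans with the transitions $\bar P$ and the rewards $r_{l,\tau} = \bar r_l + \sigma_l^2/(2\tau)$. We write $\E_\pi$ for the expectation over a trajectory of this model,
\[
s_1 \sim \rho, \qquad a_l \sim \pi_l(s_l,\cdot), \qquad s_{l+1} \sim \bar P_l(\cdot \mid s_l,a_l).
\]
The risk-seeking value of $\pi$ is its total reward in the model, plus $\tau$ times the entropy of $\pi$ at each state visited. Entropy is the mean of $-\log\pi$, so this value is
\begin{equation}
\label{e-value}
J(\pi,\tau) = \E_\pi \sum_{l=1}^L \big( r_{l,\tau}(s_l,a_l) - \tau \log \pi_l(s_l,a_l) \big).
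\end{equation}
This is the quantity $\E_{s\sim\rho} J^\pi_{1,\tau}(s)$ of \citet{odonoghue2023}, with its defining recursion written as a sum.

The K-learning policy $\pi^\star_\tau$ is computed backwards from $J^\star_{L+1,\tau} \equiv 0$ by
\begin{align}
K^\star_{l,\tau}(s,a) &= r_{l,\tau}(s,a) + \sum_{s'} \bar P_l(s' \mid s,a)\, J^\star_{l+1,\tau}(s'), \label{e-k}\\
J^\star_{l,\tau}(s) &= \tau \log \sum_a \exp\big(K^\star_{l,\tau}(s,a)/\tau\big), \notag\\
\tau \log \pi^\star_{l,\tau}(s,a) &= K^\star_{l,\tau}(s,a) - J^\star_{l,\tau}(s). \label{e-policy}
\end{align}
We treat these equations purely as definitions. In particular, we never need to know that $\pi^\star_\tau$ maximizes anything.

\section{Saddle-Point Problem}

For a nonempty set of policies $\Pi$, the game is
\begin{equation}
\label{e-saddle}
\max_{\pi\in\Pi} \min_{\tau \geq 0} J(\pi,\tau).
\end{equation}
The formulas above divide by $\tau$, so at $\tau = 0$ we read each quantity as its lower limit as $\tau \downarrow 0$. For $J(\pi,\tau)$ this is a true limit in $(-\infty,\infty]$, since \eqref{e-value} has the form $m + u/\tau + h\tau$ with $u,h \geq 0$. The two hypotheses are those of the original theorem.

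\begin{ass}
\label{a-optimism}
For all $\tau \geq 0$, $\ \E_{s\sim\rho}\E_\phi V_1^\star(s) \leq \E_{s\sim\rho} J^\star_{1,\tau}(s)$.
\end{ass}

\begin{ass}
\label{a-duality}
$\min_{\tau\geq0}\max_{\pi\in\Pi} J(\pi,\tau) = \max_{\pi\in\Pi}\min_{\tau\geq0} J(\pi,\tau)$.
\end{ass}

As in the original, a \emph{solution} $(\pi_*,\tau_*)$ is a primal-dual optimum: $\tau_*$ attains the left side of Assumption~\ref{a-duality} and $\pi_*$ attains the right side. The common value is then at least $J(\pi,\tau_*)$ and at most $J(\pi_*,\tau)$, which gives the saddle-point inequality
\begin{equation}
\label{e-cross}
J(\pi,\tau_*) \leq J(\pi_*,\tau) \qquad \text{for all } \pi\in\Pi,\ \tau\geq0.
\end{equation}

\subsection{The connection to Bayesian regret}

The bound involves two quantities. The first is the amount by which the risk-seeking value overstates the expected return,
\[
\Opt(\pi,\tau) = J(\pi,\tau) - \E_{s\sim\rho}\E_\phi V_1^\pi(s).
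\]
The second is the divergence from $\pi$ to the K-learning policy, accumulated along the trajectories of $\pi$,
\begin{align}
\Dist(\pi,\tau) &= \tau\, \E_\pi \sum_{l=1}^L \KL\big(\pi_l(s_l,\cdot) \,\|\, \pi^\star_{l,\tau}(s_l,\cdot)\big) \notag\\
&= \E_\pi \sum_{l=1}^L \big( \tau\log\pi_l(s_l,a_l) - \tau\log\pi^\star_{l,\tau}(s_l,a_l) \big). \label{e-dist}
\end{align}
We can now state Theorem~1 of \citet{odonoghue2023}.

\begin{restatable}{thm}{thmmain}
\label{t-main}
Under Assumptions~\ref{a-optimism} and~\ref{a-duality}, every solution $(\pi_*,\tau_*)$ of \eqref{e-saddle} satisfies
\[
\Rc(\pi_*,\phi) \leq \min_{\pi\in\Pi} \Dist(\pi,\tau_*) + \min_{\tau\geq0} \Opt(\pi_*,\tau).
\]
\end{restatable}

The complete proof is in Appendix~\ref{s-proofs}. It asks for no convexity of $\Pi$ and no independence under $\phi$. Its two steps can be read as follows:
\begin{itemize}
\item The sum $J + \Dist$ is the return of $\pi$ for the reward $r_{l,\tau} - \tau\log\pi^\star_{l,\tau}$. This reward is the expected one-step drop in $J^\star$. Every policy therefore collects the same total, and that total is optimistic.
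\item The saddle-point inequality has a free policy on one side and a free temperature on the other. This is why the two terms of the bound can be minimized separately.
\end{itemize}

\subsection{Function approximation}

When $\Pi$ is a parametric class, strong duality may be hard to check and an optimizer may stop short of a solution. Assumption~\ref{a-duality} enters our proof only through \eqref{e-cross}, so any slack in that inequality passes straight to the bound.

\begin{restatable}{cor}{corgap}
\label{c-gap}
Let $\hat\pi \in \Pi$ and $\hat\tau \geq 0$ have duality gap $\delta = \sup_{\pi\in\Pi} J(\pi,\hat\tau) - \inf_{\tau\geq0} J(\hat\pi,\tau)$. Under Assumption~\ref{a-optimism} alone,
\[
\Rc(\hat\pi,\phi) \leq \inf_{\pi\in\Pi} \Dist(\pi,\hat\tau) + \inf_{\tau\geq0} \Opt(\hat\pi,\tau) + \delta.
\]
\end{restatable}

For example, if $\hat\tau > 0$ and some policy in $\Pi$ has KL-divergence at most $\epsilon/\hat\tau$ to $\pi^\star_{\hat\tau}$ at every state, then the first term is at most $\epsilon L$. Taking $\delta = 0$ recovers the per-episode function approximation bound of \citet{odonoghue2023}.

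\section{Conclusion}

We proved the regret bound for epistemic-risk-seeking policy optimization with one telescoping sum and one use of the saddle-point inequality. The argument needs no performance difference lemma, no optimality conditions for the K-learning policy, and no reformulation of either player's problem. It also covers approximate solutions of the game.

\begin{thebibliography}{99}

\bibitem[Arcidiacono and Miller(2011)]{arcidiacono2011}
P.~Arcidiacono and R.~A. Miller.
Conditional choice probability estimation of dynamic discrete choice models with unobserved heterogeneity.
\emph{Econometrica}, 79(6):1823--1867, 2011.

\bibitem[Chen et~al.(2026)]{chen2026}
Z.~Chen, D.~\v{S}i\v{s}ka, and L.~Szpruch.
Global linear convergence of entropy-regularized softmax policy gradient beyond tabular MDPs.
arXiv:2605.24939, 2026.

\bibitem[Jaksch et~al.(2010)]{jaksch2010}
T.~Jaksch, R.~Ortner, and P.~Auer.
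Near-optimal regret bounds for reinforcement learning.
\emph{Journal of Machine Learning Research}, 11:1563--1600, 2010.

\bibitem[Kakade and Langford(2002)]{kakade2002}
S.~Kakade and J.~Langford.
Approximately optimal approximate reinforcement learning.
In \emph{ICML}, 2002.

\bibitem[Mei et~al.(2020)]{mei2020}
J.~Mei, C.~Xiao, C.~Szepesv\'ari, and D.~Schuurmans.
On the global convergence rates of softmax policy gradient methods.
In \emph{ICML}, 2020. arXiv:2005.06392.

\bibitem[Nachum et~al.(2017)]{nachum2017}
O.~Nachum, M.~Norouzi, K.~Xu, and D.~Schuurmans.
Bridging the gap between value and policy based reinforcement learning.
In \emph{NeurIPS}, 2017. arXiv:1702.08892.

\bibitem[Ng et~al.(1999)]{ng1999}
A.~Y. Ng, D.~Harada, and S.~Russell.
Policy invariance under reward transformations: Theory and application to reward shaping.
In \emph{ICML}, 1999.

\bibitem[O'Donoghue(2021)]{odonoghue2021}
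B.~O'Donoghue.
Variational Bayesian reinforcement learning with regret bounds.
In \emph{NeurIPS}, 2021. arXiv:1807.09647.

\bibitem[O'Donoghue(2022)]{odonoghue2022}
B.~O'Donoghue.
On the connection between Bregman divergence and value in regularized Markov decision processes.
arXiv:2210.12160, 2022.

\bibitem[O'Donoghue(2023)]{odonoghue2023}
B.~O'Donoghue.
Efficient exploration via epistemic-risk-seeking policy optimization.
In \emph{ICML}, 2023. arXiv:2302.09339.

\bibitem[Osband et~al.(2013)]{osband2013}
I.~Osband, D.~Russo, and B.~Van~Roy.
(More) efficient reinforcement learning via posterior sampling.
In \emph{NeurIPS}, 2013.

\bibitem[Sutton and Barto(2018)]{sutton2018}
R.~S. Sutton and A.~G. Barto.
\emph{Reinforcement Learning: An Introduction}.
MIT Press, second edition, 2018.

\bibitem[Tarbouriech et~al.(2023)]{tarbouriech2023}
J.~Tarbouriech, T.~Lattimore, and B.~O'Donoghue.
Probabilistic inference in reinforcement learning done right.
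In \emph{NeurIPS}, 2023. arXiv:2311.13294.

\end{thebibliography}

\appendix

\section{Proofs}
\label{s-proofs}

\thmmain*
\begin{proof}
For any policy $\pi$ and any $\tau > 0$, add \eqref{e-value} to \eqref{e-dist}, and then substitute \eqref{e-policy} and \eqref{e-k}, recalling that $s_{l+1} \sim \bar P_l(\cdot \mid s_l,a_l)$:
\begin{align*}
\Dist(\pi,\tau) + J(\pi,\tau)
&= \E_\pi \sum_{l=1}^L \big( r_{l,\tau}(s_l,a_l) - \tau\log\pi^\star_{l,\tau}(s_l,a_l) \big)\\
&= \E_\pi \sum_{l=1}^L \big( J^\star_{l,\tau}(s_l) - J^\star_{l+1,\tau}(s_{l+1}) \big)
= \E_{s\sim\rho} J^\star_{1,\tau}(s).
\end{align*}
By Assumption~\ref{a-optimism} the left side is at least $\E_{s\sim\rho}\E_\phi V_1^\star(s)$, and letting $\tau \downarrow 0$ extends this to $\tau = 0$. Using this at $\tau_*$, followed by \eqref{e-cross}, gives for all $\pi\in\Pi$ and $\tau\geq0$
\begin{equation}
\label{e-chain}
\E_{s\sim\rho}\E_\phi V_1^\star(s)
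\leq \Dist(\pi,\tau_*) + J(\pi,\tau_*)
\leq \Dist(\pi,\tau_*) + J(\pi_*,\tau).
\end{equation}
Subtract $\E_{s\sim\rho}\E_\phi V_1^{\pi_*}(s)$ from both ends and minimize over $\pi$ and $\tau$.
\end{proof}

\corgap*
\begin{proof}
Repeat \eqref{e-chain} for $(\hat\pi,\hat\tau)$, with $J(\pi,\hat\tau) \leq J(\hat\pi,\tau) + \delta$ in place of \eqref{e-cross}. Then subtract $\E_{s\sim\rho}\E_\phi V_1^{\hat\pi}(s)$ and take infima.
\end{proof}

\end{document}
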